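# Nonstationary limit points of the conjugate gradient algorithm with guaranteed descent and conjugacy conditions under the modified Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DESCON algorithm of Andrei uses a modified Wolfe line search in which the curvature parameter is recomputed from the last two gradients. This parameter may tend to one, so Zoutendijk's theorem does not apply. We ask to which nonstationary points this line search allows the iterates to converge, and we answer for the algorithm without its acceleration step. With the Powell restart there are no such points if $f$ is convex, bounded below and has a Lipschitz gradient. If $f$ is of class $C^3$ with a bounded level set and the strong form of the line search is used, then either $\liminf\|g_k\|=0$, or the iterates converge to a point where the gradient $g\ne0$ and the Hessian $H$ satisfy
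$$g^THg=0,\qquad -(2+\chi)\|Hg\|^2\le\nabla^3f[g,g,g]\le-\tfrac32\|Hg\|^2 .$$
Here $\chi=q_*^2(1-q_*)=0.1348\ldots$ and $q_*^3+q_*^2+q_*=1$. Both constants are sharp: every such point at which the inequalities are strict is the limit of an admissible run whose initial curvature parameter is close to one. The Rosenbrock function has an arc of these points, and on it the shortest admissible steps fail from an open set of initial data. Without the restart, suitable admissible steps give a nonstationary limit on every strictly convex quadratic whose Hessian is not a multiple of the identity.

**Keywords:** Conjugate gradient, modified Wolfe line search, Powell restart, Zoutendijk condition, nonconvergence.

**AMS subject classifications:** 65K05, 90C26, 90C30

## 1. Introduction

Consider the problem
$$\min_{x\in R^n}f(x),\tag{1.1}$$
where $f$ is continuously differentiable and bounded below, and an iteration $x_{k+1}=x_k+\alpha_kd_k$ along descent directions. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The steplength is usually required to satisfy the Wolfe conditions [14]
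$$f_{k+1}-f_k\le\rho\,g_k^Ts_k,\tag{1.2}$$
$$g_{k+1}^Td_k\ge\sigma\,g_k^Td_k,\tag{1.3}$$
with fixed $0<\rho<\sigma<1$. If the gradient is Lipschitz continuous, these imply the Zoutendijk condition [15]
$$\sum_k\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty.\tag{1.4}$$
The convergence theory of conjugate gradient methods is built on (1.4); see Gilbert and Nocedal [6], Dai and Liao [4], Hager and Zhang [7], and Dai and Kou [3].

In the DESCON algorithm of Andrei [1], the direction $d_{k+1}=-\theta_kg_{k+1}+\beta_ks_k$ is determined by a descent condition and the conjugacy condition of [4],
$$g_{k+1}^Td_{k+1}=-w\|g_{k+1}\|^2,\qquad y_k^Td_{k+1}=-v\,s_k^Tg_{k+1},\tag{1.5}$$
where $v,w>0$. The determinant of this linear system is, up to sign,
$$\bar\Delta_k=(y_k^Tg_{k+1})(s_k^Tg_{k+1})-\|g_{k+1}\|^2\,y_k^Ts_k .$$
To control it, [1] introduces the *modified Wolfe line search*. After each step the parameter in (1.3) is reset to
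$$\sigma_{k+1}=\frac{\|g_{k+1}\|^2}{|y_k^Tg_{k+1}|+\|g_{k+1}\|^2},\tag{1.6}$$
and this value is used in the next search.

The rule (1.6) creates a feedback. A short step makes $y_k$ small, hence $\sigma_{k+1}$ close to one, and this permits another short step. In [1, Section 2] the condition (1.4) is asserted to remain valid, while the theorems of [1, Section 3] are stated for a fixed $\sigma$. It is therefore natural to ask: *can the feedback bring the iteration to rest at a nonstationary point, and if so, at which points?* We know of no earlier study of this question.

The known failures of Wolfe-type methods have other causes. Powell [12], Mascarenhas [9], Diao [5] and Liu et al. [8] give nonconvergent conjugate gradient or quasi-Newton sequences with exact searches or fixed Wolfe parameters. In that setting (1.4) holds, so a failure requires directions that become orthogonal to the gradient. Asl and Overton [2] show that the gradient method with Wolfe steps can converge to a nonoptimal point of a nonsmooth function. In our examples the function is smooth, the directions stay away from orthogonality, and (1.4) itself fails.

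In section 2 we state the algorithm and derive the recursion behind the feedback. As in the analysis of [1], the acceleration step is left out. In section 3 we prove convergence for smooth convex functions. For $C^3$ functions with bounded level sets and the strong line search, we show that the only possible failure is convergence to a point satisfying an explicit third-order condition. Section 4 proves the converse when this condition holds strictly, and shows that without the restart the method can fail on strictly convex quadratics. Section 5 treats the Rosenbrock function.

## 2. The algorithm and the modified Wolfe line search

The *modified Wolfe conditions* are (1.2) and
$$g_{k+1}^Td_k\ge\sigma_k\,g_k^Td_k,\qquad y_k^Td_k>0.\tag{2.1}$$
The second inequality follows from the first unless $\sigma_k=1$. The *strong* conditions also require $g_{k+1}^Td_k\le-\sigma_kg_k^Td_k$.

**DESCON without acceleration**

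*Step 1.* Choose $x_0$, $v>0$, $w>0$, $0<\rho\le1/2$ and $0<\sigma_0<1$. Set $d_0=-g_0$ and $k=0$.

*Step 2.* Stop if $g_k=0$. Otherwise choose $\alpha_k>0$ satisfying (1.2) and (2.1), and set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3.* Compute $\sigma_{k+1}$ from (1.6).

*Step 4.* If $\bar\Delta_k=0$, or if the test of Powell [11]
$$|g_{k+1}^Tg_k|>0.2\,\|g_{k+1}\|^2\tag{2.2}$$
holds, restart with $d_{k+1}=-g_{k+1}$. Otherwise determine $d_{k+1}$ from (1.5).

*Step 5.* Increase $k$ by one and go to step 2. ■

A *run* is an infinite sequence generated in this way, with $g_k\neq0$ for all $k$. It is *strong* if all its steps satisfy the strong conditions.

A steplength exists whenever $\sigma_k>\rho$. To guarantee this one may replace $\sigma_k$ by $\max\{\sigma_k,5/9\}$, which affects none of the results below. In [1] a restart is also made when $|\bar\Delta_k|$ is below a small tolerance. Such additional restarts matter only in Theorem 4.3, which concerns exact arithmetic.

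Define
$$e_k=1-\sigma_k,\qquad a_k=-\frac{y_k^Td_k}{g_k^Td_k}.$$
Then $g_{k+1}^Td_k=(1-a_k)g_k^Td_k$, so (2.1) reads
$$a_k\ge e_k,\qquad a_k>0.\tag{2.3}$$
The strong conditions add $a_k\le2-e_k$, which holds whenever $a_k\le1$.

**Proposition 2.1.** *If (2.2) does not hold, then $\|y_k\|\ge\|g_k\|$, the number $r_k=y_k^Tg_{k+1}/\|g_{k+1}\|^2$ lies in $[0.8,1.2]$, and $\sigma_{k+1}\le5/9$.*

**Proof.** We have $\|y_k\|^2\ge\|g_k\|^2+0.6\|g_{k+1}\|^2$. Also $r_k=1-g_k^Tg_{k+1}/\|g_{k+1}\|^2$ and $\sigma_{k+1}=1/(1+|r_k|)$. ■

Thus $\sigma_k$ can be close to one only at a restart. For a step with $d_k=-g_k$ we have $a_k=-y_k^Tg_k/\|g_k\|^2$, and we put
$$b_k=-\frac{y_k^Tg_{k+1}}{\|g_k\|^2}.$$

**Proposition 2.2.** *If $d_k=-g_k$, then*
$$a_k-b_k=\frac{\|y_k\|^2}{\|g_k\|^2}\ge a_k^2,\qquad e_{k+1}=\frac{|b_k|}{1-a_k-b_k+|b_k|}.\tag{2.4}$$
*If moreover $b_k\ge0$, then (2.2) holds, $a_k<1$, and*
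$$b_k\le e_{k+1}=\frac{b_k}{1-a_k}\le a_k.\tag{2.5}$$

**Proof.** The first identity is immediate, and the inequality is that of Cauchy and Schwarz. The second identity follows from (1.6) and $\|g_{k+1}\|^2=(1-a_k-b_k)\|g_k\|^2$.

If $b_k\ge0$, then $(1-a_k)\|g_k\|^2=g_{k+1}^Tg_k\ge\|g_{k+1}\|^2>0$. This gives (2.2) and $a_k<1$. Finally, (2.5) follows from $0\le b_k\le a_k(1-a_k)$. ■

**Proposition 2.3.** *Suppose that a run satisfies, for all large $k$ and some constants $L$ and $C$,*
$$d_k=-g_k,\qquad\|y_k\|\le L\|s_k\|,\qquad a_k-b_k\le C\alpha_ka_k .$$
*Then $\sum_k\alpha_k=\infty$.*

**Proof.** Suppose that the sum is finite. For large $k$ we have $b_k\ge a_k(1-C\alpha_k)>0$, so (2.3) and (2.5) give
$$a_{k+1}\ge e_{k+1}\ge b_k\ge a_k(1-C\alpha_k).$$
The product of the factors $1-C\alpha_k$ converges to a positive number. Hence $a_k$ is bounded away from zero, contrary to $a_k\le\|y_k\|/\|g_k\|\le L\alpha_k$. ■

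**Remark 2.1.** Formula (2.25) of [1] can also be read as applying (1.6) to the very step from which it is computed. The curvature condition would then be $a_k\ge e_{k+1}$. By (2.5) this holds automatically when $d_k=-g_k$ and $b_k\ge0$, so it would not exclude short steps. We follow the algorithm of [1, Section 4], in which the value is used in the next search.

## 3. Convergence analysis

By (1.2), every run on a function bounded below satisfies
$$\sum_k|g_k^Ts_k|<\infty.\tag{3.1}$$

**Convergence for convex functions.** If $f$ is convex and $\nabla f$ is $L$-Lipschitz on $R^n$, then by [10, Theorem 2.1.5]
$$f_{k+1}\ge f_k+g_k^Ts_k+\frac{\|y_k\|^2}{2L},\qquad\|y_k\|^2\le L\,y_k^Ts_k.\tag{3.2}$$

**Theorem 3.1.** *Let $f$ be convex and bounded below, with a Lipschitz gradient on $R^n$. Then every run satisfies $\liminf\|g_k\|=0$. If the level set $\{x:f(x)\le f_0\}$ is bounded, then $f_k\to\min f$ and $g_k\to0$.*

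**Proof.** Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. Since $f_{k+1}\le f_k$, (3.1) and (3.2) give $\|y_k\|^2\le2L|g_k^Ts_k|\to0$. By Proposition 2.1, $d_k=-g_k$ for all large $k$. Then (3.1) gives $\sum\alpha_k<\infty$. But the second inequality in (3.2) says that $a_k-b_k\le L\alpha_ka_k$, which contradicts Proposition 2.3.

If the level set has diameter $D<\infty$, then $f_k-\min f\le D\|g_k\|$. Since $f_k$ decreases, $f_k\to\min f$. Finally, $\|g_k\|^2\le2L(f_k-\min f)$. ■

**Convergence for general nonlinear functions.** We now assume:

(i) *The level set $S=\{x:f(x)\le f_0\}$ is bounded.*

(ii) *The function $f$ is continuously differentiable, and $\nabla f$ is $L$-Lipschitz on $S$.*

The next result shows that a failure can take only one form. The last part of its proof uses the idea of slowly changing directions due to Gilbert and Nocedal [6].

**Proposition 3.1.** *Assume (i) and (ii), and consider a strong run with $\liminf\|g_k\|>0$. Then $d_k=-g_k$ for all large $k$, $\sum\alpha_k<\infty$, and $x_k$ converges to a nonstationary point.*

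**Proof.** Let $\|g_k\|\ge\gamma>0$ for all $k$, and let $K$ be the set of indices $k$ for which $d_k$ is a restart direction. By Proposition 2.1,
$$k+1\notin K\quad\Longrightarrow\quad\|s_k\|\ge\gamma/L.\tag{3.3}$$
For $k\in K$ we have $\gamma\|s_k\|\le|g_k^Ts_k|$, and the right side tends to zero. So every sufficiently large $k\in K$ has $k+1\in K$. If $K$ is infinite, it therefore contains all large $k$, and the conclusions follow from (3.1).

Suppose that $K$ is finite, and let $k$ be large. Since $|g_k^Ts_k|=w\alpha_k\|g_k\|^2$, we have $\alpha_k\to0$. Hence $\|d_k\|\to\infty$ by (3.3). Put $p_k=s_k^Tg_{k+1}$ and $\tau_k=p_k/y_k^Ts_k=1-1/a_k$. Solving (1.5) gives
$$\theta_k=\frac{w-v\tau_kp_k/\|g_{k+1}\|^2}{1-r_k\tau_k},\qquad\beta_k=\frac{wr_k\|g_{k+1}\|^2-vp_k}{(1-r_k\tau_k)\,y_k^Ts_k}.$$
By Proposition 2.1 and the strong conditions, $4/9\le a_k\le14/9$. Therefore $-5/4\le\tau_k\le5/14$ and $1-r_k\tau_k\ge4/7$. Also $|p_k|\le|g_k^Ts_k|\to0$. It follows that $\theta_k$ is bounded and that $\beta_k>0$ for large $k$.

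The unit vectors $\hat d_k=d_k/\|d_k\|$ thus satisfy $\hat d_{k+1}=c_k\hat d_k+o(1)$ with $c_k>0$. Taking norms gives $c_k\to1$, so $\hat d_{k+1}-\hat d_k\to0$. By (3.3), for every fixed $N$ and all large $k$,
$$\hat d_k^T(x_{k+N}-x_k)\ge\frac{N\gamma}{2L}.$$
This contradicts (i). ■

**Corollary 3.1.** *Assume (i) and (ii). A strong run satisfies $\liminf\|g_k\|=0$ in each of the following cases.*

(a) *The value (1.6) is capped by a constant less than one.*

(b) *The search starts from the trial step $\alpha_{k-1}\|d_{k-1}\|/\|d_k\|$ of Shanno and Phua [13]. It returns a shorter step only if this trial violates (1.2) or has a positive directional derivative.*

**Proof.** Otherwise Proposition 3.1 applies, and $a_k\le L\alpha_k\to0$. This excludes (a). In case (b) the trial step has length $\|s_{k-1}\|\to0$, and the slope along it is $-\|g_k\|^2+o(1)$. For large $k$ the trial therefore satisfies (1.2) and has a negative derivative. Hence $\|s_k\|\ge\|s_{k-1}\|$ for all large $k$, which contradicts $s_k\to0$. ■

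We now locate the limit in Proposition 3.1. Let $f$ be of class $C^3$. At a point where $g=\nabla f\ne0$ and $H=\nabla^2f$, define
$$\lambda=\frac{g^THg}{\|g\|^2},\qquad\nu=\frac{\|Hg\|^2}{\|g\|^2},\qquad m=2\nu+\frac{\nabla^3f[g,g,g]}{\|g\|^2}.$$
Let $q_*=0.5436\ldots$ be the real root of $q^3+q^2+q=1$, and let $\chi=q_*^2(1-q_*)=0.1348\ldots$

**Definition 3.1.** A nonstationary point is a *trap* if at this point
$$\lambda=0,\qquad-\chi\nu\le m\le\nu/2.\tag{3.4}$$
It is a *strict trap* if both inequalities are strict.

This is the condition displayed in the abstract, and it has a geometric meaning. Along the flow $\dot x=-\nabla f(x)$, the derivative of $\log\|\nabla f\|$ is $-\lambda$. Where $\lambda=0$, its second derivative is $m$, and the gradient turns with angular speed $\sqrt\nu$. So at a trap the length of the gradient is nearly constant compared with the rate at which its direction changes.

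For a step from $x$ to $x^+=x-\alpha\nabla f(x)$, write $a(x,\alpha)$ and $b(x,\alpha)$ for the quantities $a_k$ and $b_k$.

**Lemma 3.1.** *Let $f$ be $C^3$ near a nonstationary point $x^*$ with $\lambda(x^*)=0$, and let $\nu$ and $m$ be evaluated at $x^*$. Then $\nabla\lambda(x^*)^T\nabla f(x^*)=m$, and as $(x,\alpha)\to(x^*,0^+)$,*
$$\lambda(x^+)=\lambda(x)-\alpha\,(m+o(1)),\tag{3.5}$$
$$b(x,\alpha)=\alpha\lambda(x)-\alpha^2\left(m/2+o(1)\right),\tag{3.6}$$
$$a(x,\alpha)=b(x,\alpha)+\alpha^2(\nu+o(1)).\tag{3.7}$$

**Proof.** The derivative of $g^THg$ in the direction $g$ is $2\|Hg\|^2+\nabla^3f[g,g,g]$, and $g^THg$ vanishes at $x^*$. This proves the first assertion and (3.5). Relation (3.7) follows from (2.4), because $\nabla f(x^+)-\nabla f(x)=-\alpha(Hg+o(1))$. By Taylor's formula,
$$a(x,\alpha)=\frac{\alpha}{\|g\|^2}\int_0^1g^T\nabla^2f(x-t\alpha g)\,g\,dt=\alpha\lambda(x)-\frac{\alpha^2}{2}\,(m-2\nu+o(1)).$$
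Together with (3.7), this gives (3.6). ■

The two constants in (3.4) come from the polynomials
$$P(q)=\nu(1-q)^2+\tfrac12m(1-q^2),\qquad Q(q)=q^2P(q)-\tfrac12|m|(1-q^2).$$

**Lemma 3.2.** *Let $\nu\ge0$.*

(a) *If $-\chi\nu<m<\nu/2$, then $Q(q)>0$ for some $q\in(0,1)$.*

(b) *If $m<0$ and $Q(q)\ge0$ for some $q\in(0,1)$, then $m\ge-\chi\nu$.*

**Proof.** For $m\ge0$ we have
$$Q(q)=(1-q)^2\left[\nu q^2-\tfrac12m(1+q)^2\right],$$
which is positive for $q<1$ close to one if $\nu>2m$. For $m<0$ we have
$$Q(q)=\tfrac12(1-q^4)\left[\nu\psi(q)-|m|\right],\qquad\psi(q)=\frac{2q^2(1-q)}{(1+q)(1+q^2)}.$$
Here $\psi'/\psi=2(1-q-q^2-q^3)/(q(1-q^4))$, so the maximum of $\psi$ on $(0,1)$ is attained at $q_*$. Since $(1+q_*)(1+q_*^2)=2$, this maximum equals $\chi$. Both assertions follow. ■

**Theorem 3.2.** *Let $f$ be of class $C^3$ and assume (i). For every strong run, either $\liminf\|g_k\|=0$ or $x_k$ converges to a trap.*

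**Proof.** Assumption (ii) holds automatically. Suppose that $\liminf\|g_k\|>0$. By Proposition 3.1, $x_k\to x^*$ with $\nabla f(x^*)\ne0$, $\sum\alpha_k<\infty$, and $d_k=-g_k$ for large $k$. All statements below refer to large $k$.

Since $0<a_k/\alpha_k\to\lambda(x^*)$, we have $\lambda(x^*)\ge0$. If $\lambda(x^*)>0$, then $a_k-b_k\le L^2\alpha_k^2\le C\alpha_ka_k$ for some $C$, contrary to Proposition 2.3. Hence $\lambda(x^*)=0$.

If $m=0$, then (3.4) holds. Suppose that $m\ne0$, and put
$$u_k=\lambda(x_k)/m,\qquad h_k=u_k-u_{k+1},\qquad\bar u_k=(u_k+u_{k+1})/2.$$
By (3.5), $h_k=\alpha_k(1+o(1))>0$. So $u_k$ decreases to zero and is positive, and $\bar u_k\ge h_k/2$. Relations (3.6) and (3.7) become
$$b_k=m\alpha_k\bar u_k(1+o(1)),\qquad a_k=b_k+\alpha_kh_k(\nu+o(1)).\tag{3.8}$$

*Case $m>0$.* Suppose that $m>\nu/2$, and choose $p$ with $\nu/m<p<2$. By (3.8), $b_k>0$ and
$$\frac{a_k}{b_k}\le1+p\,\frac{h_k}{\bar u_k}\le\left(\frac{u_k}{u_{k+1}}\right)^p.$$
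The last inequality uses $1+t\le e^t$ and $h_k/\bar u_k\le\int_{u_{k+1}}^{u_k}du/u$, which holds because $1/u$ is convex. By (2.3) and (2.5), $a_{k+1}\ge b_k$. Therefore the positive sequence $a_k/u_k^p$ is nondecreasing. But (3.8) gives $a_k=O(u_k^2)$, and $p<2$. This contradiction proves $m\le\nu/2$.

*Case $m<0$.* Put $q_k=u_{k+1}/u_k\in(0,1)$. Since $a_k>0$, (3.8) gives
$$\tfrac12|m|(1+q_k)(1+o(1))<(\nu+o(1))(1-q_k),$$
so $\limsup q_k<1$. From (3.8) and (2.4),
$$a_k=u_k^2\,(P(q_k)+o(1)),\qquad e_{k+1}=u_k^2\left(\tfrac12|m|(1-q_k^2)+o(1)\right).$$
Let $q=\liminf q_k$. Choose a subsequence along which $q_k\to q$ and $q_{k+1}\to q'$, so that $q\le q'<1$. Dividing $a_{k+1}\ge e_{k+1}$ by $u_k^2$ and passing to the limit, we obtain
$$q^2P(q')\ge\tfrac12|m|(1-q^2)>0.$$
In particular $q>0$ and $P(q')>0$. Now $P(t)$ is the product of the decreasing functions $1-t$ and $\nu(1-t)-\frac12|m|(1+t)$. Both are positive at $q'$, so $P(q)\ge P(q')$. Hence $Q(q)\ge0$, and Lemma 3.2(b) gives $m\ge-\chi\nu$. ■

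## 4. Runs with a nonstationary limit

We first show that neither constant in (3.4) can be improved.

**Theorem 4.1.** *Let $f$ be $C^3$ near a strict trap $x^*$. For all $v,w>0$ and $0<\rho\le1/2$, there is a strong run converging to $x^*$ with $d_k=-g_k$ for all $k$. Its starting point can be taken arbitrarily close to $x^*$, and $\sigma_0$ can then be any number less than and sufficiently close to one.*

**Proof.** By Lemma 3.2(a), choose $q\in(0,1)$ with $Q(q)>0$. Put $\alpha_k=\varepsilon q^k$ and $R_k=\sum_{j\ge k}\alpha_j=\alpha_k/(1-q)$.

Consider the sequences lying in a small closed ball about $x^*$, with the supremum metric. For small $\varepsilon$, the map
$$(x_k)_{k\ge0}\longmapsto\Big(x^*+\sum_{j\ge k}\alpha_j\nabla f(x_j)\Big)_{k\ge0}$$
is a contraction of this space into itself. Its fixed point satisfies $x_{k+1}=x_k-\alpha_kg_k$ and $x_k-x^*=R_k(\nabla f(x^*)+o(1))$.

By Lemma 3.1, $\lambda(x_k)=R_k(m+o(1))$, and therefore
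$$a_k=R_k^2\,(P(q)+o(1)),\qquad b_k=R_k^2\left(\tfrac12m(1-q^2)+o(1)\right).\tag{4.1}$$
By (2.4), $e_{k+1}=|b_k|(1+o(1))$. Thus $a_{k+1}-e_{k+1}=R_k^2(Q(q)+o(1))$.

For all large $k$ it follows that $0\le e_k<a_k<1$. Moreover (1.2) holds because $\alpha_k\to0$, and (2.2) holds because $g_k\to\nabla f(x^*)\ne0$. Discard finitely many terms, renumber, and take any $\sigma_0\in[1-a_0,1)$. ■

The steps in this proof were prescribed in advance. When $m>0$ the failure also occurs for a fixed rule, and from starting points that need not be close to the trap. The *shortest step rule* takes the smallest $\alpha_k>0$ satisfying (1.2) and (2.1).

**Theorem 4.2.** *Let $f$ be of class $C^3$, and let $x^*$ be a trap with $0<m<\nu/2$. Suppose that the solution of $\dot\varphi=-\nabla f(\varphi)$, $\varphi(0)=\bar x$, reaches $x^*$ at a time $\bar t>0$, and that $\lambda(\varphi(t))>0$ for $0\le t<\bar t$. Then there are a neighborhood $V$ of $\bar x$ and a number $\bar\sigma<1$ with the following property. For all $x_0\in V$ and $\sigma_0\in(\bar\sigma,1)$, the shortest step rule generates a strong run converging to a nonstationary point.*

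Such points $\bar x$ always exist, because $\lambda(\varphi(t))$ has derivative $-m<0$ at $x^*$.

**Proof.** *An invariant region near $x^*$.* Choose $q\in(0,1)$ with $Q(q)>0$, and put $u(x)=\lambda(x)/m$. For $x$ near $x^*$ with $u(x)>0$, define
$$E(x)=a\big(x,(1-q)u(x)\big).$$
By Lemma 3.1, $E(x)=u(x)^2(P(q)+o(1))$ as $x\to x^*$.

Let $0<\alpha\le(1-q)u(x)$, and let $e^+$ be the value of $e_{k+1}$ produced by this step. Lemma 3.1 and (2.5) give, uniformly in $\alpha$ as $x\to x^*$,
$$u(x^+)\ge(q-o(1))\,u(x),\qquad0<e^+\le u(x)^2\left(\tfrac12m(1-q^2)+o(1)\right).$$
For the second estimate we used $b=m\alpha\,(u(x)-\alpha/2+o(\alpha))>0$ and the fact that $\alpha(u-\alpha/2)$ increases on $[0,u]$.

Since $Q(q)>0$, there is a closed ball $B$ about $x^*$, free of stationary points, on which $E>0$ wherever $u>0$, and on which all these steps satisfy (1.2), (2.2), $a<1$ and
$$0<u(x^+)\le u(x)-\alpha/2,\qquad0<e^+<E(x^+).\tag{4.2}$$

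Suppose now that
$$x_k\in B,\qquad d_k=-g_k,\qquad u(x_k)>0,\qquad0<e_k<E(x_k).\tag{4.3}$$
By continuity, the smallest $\alpha$ with $a(x_k,\alpha)=e_k$ is less than $(1-q)u(x_k)$. It is the shortest admissible step, and it satisfies the strong conditions. By (4.2), conditions (4.3) hold again at $k+1$, provided that $x_{k+1}\in B$.

The steplengths from index $k$ on add up to at most $2u(x_k)$. Hence there is a smaller open ball $W$ about $x^*$ such that, if (4.3) holds with $x_k\in W$, then all later iterates remain in $B$ and converge.

*Reaching this region.* Choose $t_1<\bar t$ with $\varphi(t_1)\in W$. Let $N$ be a compact neighborhood of $\varphi([0,t_1])$ on which $\nabla f\ne0$ and $\lambda\ge2\lambda_0>0$. For $x\in N$ and all sufficiently small $\alpha$ we have $a\ge\lambda_0\alpha$ and $a-b\le C\alpha a$, with a constant $C$. In particular $b>0$.

Let $e_0$ be small. As long as the iterates remain in $N$, Proposition 2.2 shows that the shortest steps are strong and satisfy
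$$d_k=-g_k,\qquad a_k=e_k,\qquad0<e_{k+1}\le e_k,\qquad\alpha_k\le e_0/\lambda_0.$$
By Proposition 2.3, they cannot remain in $N$ forever with $\sum\alpha_k<\infty$.

These iterates are those of Euler's method for the gradient flow, with mesh at most $e_0/\lambda_0$. As $x_0\to\bar x$ and $e_0\to0$, the Euler polygon converges to $\varphi$ uniformly on $[0,t_1]$. Hence some iterate lies in a fixed neighborhood of $\varphi(t_1)$, contained in $W$, on which $u$ and $E$ are bounded below by positive constants. Since $e_k\le e_0$, this iterate satisfies (4.3) when $e_0$ is small. ■

In Theorem 3.1 the restart is indispensable. By (2.5), a short gradient step changes $e_k$ only slightly. We show next that two short steps along directions satisfying (1.5) can reduce it by a fixed factor.

**Theorem 4.3.** *Let $f(x)=\frac12x^TAx$, where $A$ is symmetric positive definite and not a multiple of the identity. Remove the test (2.2) from step 4. For all $v,w>0$, $0<\rho\le1/2$ and $0<\sigma_0<1$, there is a strong run with $\bar\Delta_k\ne0$ for all $k$ that converges to a nonzero point. The angle between $d_k$ and $-g_k$ stays bounded away from $\pi/2$.*

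**Proof.** Put $c=v/w$. We work in the plane spanned by eigenvectors for two distinct eigenvalues $\mu_1,\mu_2$, labelled so that $\mu_2\ne c$. So we may assume that $n=2$. On a quadratic, $f_{k+1}-f_k=(1-a_k/2)g_k^Ts_k$. A step therefore satisfies the strong conditions whenever $a_k>0$ and $e_k\le a_k\le1$.

*The short step map.* Let $J$ be a rotation through a right angle. For $g\ne0$, let $A_{ij}$ be the entries of $A$ in the orthonormal basis $g/\|g\|$, $Jg/\|g\|$. A state $z=(g,t)$ represents the gradient $g$ and the direction $d=-w(g+tJg)$.

The step with $a_k=a$ has length $\alpha=aw\|g\|^2/d^TAd$. By (1.5), it leads to the state $\Phi(z,a)=(g^+,t^+)$, where
$$g^+=g+\alpha Ad,\qquad t^+=\frac{c\,d^Tg^+-(Ad)^Tg^+}{(Ad)^TJg^+}.$$
Call $z$ *regular* if $t\ne0$ and $A_{12}+A_{22}t\ne0$. For regular $z$, the map $\Phi$ is smooth near $(z,0)$. Also $\bar\Delta=-\alpha^2\,((Ad)^TJg^+)(d^TJg^+)$ is nonzero for small $a>0$.

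At $a=0$ we have $\Phi(z,0)=(g,t')$, where
$$A_{11}+A_{12}(t+t')+A_{22}tt'=c.\tag{4.4}$$
This relation is symmetric in $t$ and $t'$, and it implies
$$(A_{12}+A_{22}t)(A_{12}+A_{22}t')=cA_{22}-\det A.\tag{4.5}$$
Finally, (1.6) gives, locally uniformly in $z$ as $a\to0$,
$$\frac{e^+}{a}\to\Gamma(z)=\frac{|A_{11}+A_{12}t|}{A_{11}+2A_{12}t+A_{22}t^2}.\tag{4.6}$$

*The first step.* Let $g_0$ be a unit vector that is not an eigenvector but is close to an eigenvector for $\mu_1$. Take $\alpha_0=g_0^TAg_0/\|Ag_0\|^2$. Then $g_1\ne0$ and $y_0^Tg_1=0$. Consequently $e_1=0$, $a_0=1-\|g_1\|^2$ and $\bar\Delta_0=-\|g_1\|^2y_0^Ts_0\neq0$.

Orient $J$ so that $Jg_1$ is a positive multiple of $y_0$, and put $\delta=\alpha_0\|g_1\|/\|y_0\|$. Since $g_1^Ts_0=-\alpha_0\|g_1\|^2$, (1.5) gives $t_1=-c\delta$. Since $s_0=A^{-1}y_0$, the off-diagonal entry of $A^{-1}$ in the basis attached to $g_1$ is $-\delta$. Thus
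$$A_{12}=\delta\det A,\qquad A_{12}+A_{22}t_1=\delta(\det A-cA_{22}).$$

As $g_0$ tends to the eigenvector, we have $g_1\to0$, $\delta\to0$, $A_{22}\to\mu_1$ and $A_{11}\to\mu_2$. Hence $\det A-cA_{22}\to\mu_1(\mu_2-c)\ne0$, and (4.5) gives $A_{12}+A_{22}t_1'=-1/\delta$. In particular $|t_1'|\to\infty$. It follows that $\Gamma(g_1,t_1)\to1$ and $\Gamma(g_1,t_1')\to0$.

We can therefore fix $g_0$ so that $a_0\ge e_0$, the states $z_1=(g_1,t_1)$ and $z_1'=(g_1,t_1')$ are regular, and
$$\Gamma(z_1)<2,\qquad\Gamma(z_1')<1/4.$$

*The remaining steps.* By the symmetry of (4.4), $\Phi(\Phi(z,0),0)=z$ near $z_1$. Hence there are a closed ball $U$ about $z_1$, on which $g\neq0$, and a constant $C$ with the following property. For $z\in U$ and small $a,a'>0$, the two successive steps with parameters $a$ and $a'$ have $\bar\Delta\ne0$, they produce values of $e$ at most $2a$ and $a'/4$ respectively, and
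$$\|\Phi(\Phi(z,a),a')-z\|\le C(a+a').$$

Choose $a_{2i+1}=2^{-i}\varepsilon$ and $a_{2i+2}=2^{1-i}\varepsilon$ for $i\ge0$. These numbers add up to $6\varepsilon$. For small $\varepsilon$, induction shows that $z_{2i+1}\in U$ for all $i$, and that $e_k\le a_k\le1$ for all $k$. The states $z_{2i+1}$ converge in $U$, and $g_{k+1}-g_k\to0$. So $x_k=A^{-1}g_k$ has a nonzero limit. The numbers $t_k$ are bounded, which proves the assertion about the angle. ■

In all three theorems the terms of the series (1.4) are bounded away from zero. The modified Wolfe conditions therefore do not imply the Zoutendijk condition.

## 5. An example: the Rosenbrock function

Traps occur in the most familiar test problem,
$$f(\xi,\zeta)=100(\zeta-\xi^2)^2+(1-\xi)^2.\tag{5.1}$$

**Proposition 5.1.** *The function (5.1) has an arc of nonstationary points with $\lambda=0$ and $\nu>0$, along which $m/\nu$ takes every value in $[-\chi,1/2]$.*

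**Proof.** For $1\le j\le3/2$, let $\ell$ be the unique positive root of
$$100\ell^2(j\ell-1-j^2)=1+2j.$$
It depends continuously on $j$ and satisfies $j+1/j<\ell<j+1/j+0.01$. Consider the point
$$\xi=\frac{j-\ell}{2},\qquad\zeta=\xi^2+\frac{100\ell^2+1}{200}.$$
There the gradient is $\big(100\ell^2(\ell-j)-2,\;100\ell^2+1\big)^T$. By the equation for $\ell$, it equals $G\,(1,j)^T$ with $G=(100\ell^2+1)/j$. Moreover,
$$H=200\begin{pmatrix}4\xi^2-\ell^2&-2\xi\\-2\xi&1\end{pmatrix},\qquad Hg=200\,\ell G\begin{pmatrix}-j\\1\end{pmatrix},$$
$$\nabla^3f[g,g,g]=G^3(2400\xi-1200j)=-1200\,\ell G^3.$$
Hence $\lambda=0$, $\nu>0$ and
$$\frac m\nu=2-\frac{3\ell+0.03/\ell}{j(1+j^2)}.$$
The right side is less than $-1$ at $j=1$ and greater than $0.6$ at $j=3/2$. The result follows by continuity. ■

For instance, $j=4/3$ gives a strict trap near $(-0.378,\,2.331)$, with $m/\nu\approx0.30$ and $\|g\|\approx547$. By Theorem 4.2, the shortest step rule fails on (5.1) for an open set of pairs $(x_0,\sigma_0)$.

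The restriction that $\sigma_0$ be close to one can be removed by changing the function away from the trap.

**Corollary 5.1.** *For all $v,w>0$, $0<\rho\le1/2$ and $0<\sigma_0<1$, there is a $C^\infty$ function, equal to (5.1) outside a disc, on which some strong run converges to a nonstationary point.*

**Proof.** Let $x_1,x_2,\ldots$ be a run on (5.1) given by Theorem 4.1. Put $g_0=g_1+p$ with $p^Tg_1=0$, and $x_0=x_1+g_0$. Take $\|p\|$ so large that $\|g_1\|^2\le\sigma_0\|g_0\|^2$ and $\|x_0-x_k\|>2$ for all $k\ge1$.

Modify $f$ smoothly in the unit disc about $x_0$ so that $\nabla f(x_0)=g_0$ and $f(x_0)=f_1+\|g_0\|^2$. The step $\alpha_0=1$ then satisfies the strong conditions. Since $y_0^Tg_1=0$, it triggers a restart and gives $\sigma_1=1$. All subsequent steps remain admissible. ■

**Remark 5.1.** The acceleration step of [1] replaces $\alpha_k$ by $\alpha_k/a_k$. In the runs of Theorem 4.1 this quotient tends to infinity, by (4.1). On (5.1) the accelerated point thus leaves every level set. If it is accepted only when it does not increase $f$, it is eventually always rejected, and the failure persists.

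## 6. Conclusions

We have studied the modified Wolfe line search of DESCON with the acceleration step left out. With the Powell restart, every run converges in the sense $\liminf\|g_k\|=0$ on convex functions that are bounded below and have a Lipschitz gradient. On $C^3$ functions with bounded level sets, a strong run can fail only by converging to a trap, and every strict trap is the limit of a strong run with suitable initial data. Without the restart, failure is possible on every strictly convex quadratic whose Hessian is not a multiple of the identity.

These results describe the steps that the conditions admit. They do not conflict with the experiments in [1], whose code uses the acceleration and the trial step of Shanno and Phua. By Corollary 3.1, a strong search that shortens this trial step only after an overshoot avoids the traps, and so does any cap on $\sigma_k$ below one. We have not decided the cases of equality in (3.4), and we have not treated the acceleration without a safeguard.
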